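\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\inflow}{\mathrm{in}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{The Price of Policy Factorization in MARL with General Utilities:\\ The Exact Horizon Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized methods for cooperative multi-agent reinforcement learning (MARL) with general utilities search over stationary product policies, under which the agents randomize independently at every step. For the cumulative return this restriction costs nothing. We determine its cost for a nonnegative concave utility of $m$ nonnegative linear statistics of the local occupancy measures. With $N$ agents and effective horizon $H=1/(1-\gamma)$, the worst-case ratio between the best joint policy and the best product policy is $\Theta(H^{L_N(m)})$, where $L_N(m)$ is the mean phrase length of the $m$-word Tunstall code for a coin of bias $1/N$ (Theorem~\ref{thm:main}). The constants depend only on $N$ and $m$. For two agents and $m$ a power of two, the ratio has order $H^{\log_2 m}$, so no fixed polynomial in the horizon bounds it. We also characterize all achievable trade-offs among the $m$ statistics, and apply the result to arbitrary nonnegative concave local utilities (Corollary~\ref{cor:local}) and to matching a prior (Corollary~\ref{cor:prior}).
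\end{abstract}

\section{Introduction}\label{sec:intro}

Many goals in reinforcement learning (RL), including exploration, imitation and safety, are concave functions of the discounted state-action occupancy measure \cite{hazan,variational}. Such \emph{general utilities} may have no deterministic optimal policy. For a single agent this causes little trouble. Stationary randomized policies realize every occupancy measure, and these measures form a convex set \cite{puterman}. This hidden convexity is the reason that policy gradient methods can reach a global optimum \cite{variational}.

Zhang, Bedi, Wang and Koppel \cite{dsac} brought general utilities to cooperative multi-agent RL (MARL). Each of their agents observes the global state, has a utility of its own marginal occupancy measure, and draws its action independently of the others. Their Decentralized Shadow Reward Actor-Critic (DSAC) finds approximate stationary points of the team utility. They deduce global optimality within the policy class when the utility is concave, the critic is realizable, and the class satisfies the hidden convexity assumption of \cite{variational}. Later algorithms use product policies as well \cite{ying,barakat}.

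We ask how far such a guarantee can be strengthened when the benchmark is the team's true optimum. For the cumulative return the two benchmarks coincide, because a deterministic joint policy is a product policy. For general utilities the team may have to randomize, and independent draws can disagree. The occupancy measures of product policies are known to form a nonconvex set \cite{chen}, and the worst-case loss from independence is known for one-shot games \cite{basilico}. To our knowledge, its dependence on the horizon has not been determined.

We find this dependence exactly. Suppose the utility depends on $m$ nonnegative linear statistics of the local occupancy measures. List the probabilities of all finite binary words, including the empty word, under a coin of bias $1/N$, and let $L_N(m)$ be the sum of the $m-1$ largest. Then the worst-case loss is a factor
\[
\Theta_{N,m}\Big((1-\gamma)^{-L_N(m)}\Big).
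\]
The number $L_N(m)$ is known in source coding as the mean phrase length of a Tunstall code \cite{tunstall}. It grows logarithmically in $m$. Table~\ref{tab:intro} places the result among earlier ones, and Appendix~\ref{app:context} gives further context.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Setting & Loss from independent randomization & Source\\
\midrule
Cumulative return & none & \cite{puterman}\\
One-shot team maxmin, $A$ actions per agent & factor $A^{N-1}$, tight & \cite{basilico}\\
Discounted constrained MARL & positive duality gap & \cite{chen}\\
Discounted MARL, general utilities & factor $\Theta_{N,m}(H^{L_N(m)})$, tight & This work\\
\bottomrule
\end{tabular}
\caption{The cost of product policies for a team of $N$ agents. Here $H=1/(1-\gamma)$, and $m$ is the number of statistics on which the utility depends.}\label{tab:intro}
\end{table}

\medskip\noindent\textbf{Contributions.}
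\begin{itemize}[leftmargin=2em]
\item We construct a fully observed instance, with $2m$ states and two actions per agent, on which every stationary product policy loses a factor approaching $H^{L_N(m)}$ or more (Lemma~\ref{lem:lower}). This applies to every iterate of DSAC, whatever the parameterization, sample size or amount of communication.
\item We prove that no Markov decision process (MDP), of any size, is worse by more than a factor depending on $N$ and $m$ (Theorem~\ref{thm:main}). The proof rounds an arbitrary joint policy to a product policy. It also identifies exactly which vectors of losses, one for each statistic, can be guaranteed.
\item We deduce that the exponent for arbitrary nonnegative concave local utilities is logarithmic in the dimension of the local occupancy measures (Corollary~\ref{cor:local}). When the goal is to match a prior, the loss is governed by the entropy of the prior (Corollary~\ref{cor:prior}).
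\end{itemize}

\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{dsac}. There are $N\ge2$ agents, a finite state space $\cS=\cS_1\times\dots\times\cS_N$, a finite action space $\cA=\cA_1\times\dots\times\cA_N$, a transition kernel and an initial distribution. The discount factor is $\gamma\in[1/2,1)$, and $H:=1/(1-\gamma)\ge2$ is the effective horizon.

\medskip\noindent\textbf{Occupancy Measures.} A policy $\pi$ has occupancy measure
\[
\lambda^\pi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb P(s^t=s,\ a^t=a\mid\pi).
\]
Its marginal on $\cS_i\times\cA_i$ is the local occupancy measure $\lambda^\pi_{(i)}$. The team utility is
\begin{equation}\label{eq:utility}
R(\pi)=\frac1N\sum_{i=1}^NF_i\big(\lambda^\pi_{(i)}\big).
\end{equation}

\noindent\textbf{Joint and Product Policies.} Let $\Pi$ be the set of stationary joint policies. They realize the occupancy measure of every history-dependent, correlated policy \cite[Theorem~6.9.1]{puterman}, so $\sup_\Pi R$ is the team's true optimum. Let $\Pi_\times\subset\Pi$ be the set of product policies,
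\[
\pi(a|s)=\prod_{i=1}^N\pi^{(i)}(a_{(i)}|s).
\]
Each factor may depend arbitrarily on the global state. Every policy class considered in \cite{dsac} lies in $\Pi_\times$.

\medskip\noindent\textbf{Criteria.} A \emph{criterion} is a function $V_j(\pi)=\langle r_j,\lambda^\pi_{(i_j)}\rangle$, where $i_j$ is an agent and $r_j\ge0$. The utility \eqref{eq:utility} \emph{has $m$ criteria} if
\[
R(\pi)=f\big(V_1(\pi),\dots,V_m(\pi)\big)
\]
for a concave nondecreasing $f:\RR_+^m\to\RR_+$. Examples are the minimum and the weighted geometric means of $m$ returns. Utilities that are not monotone, such as entropy, are covered by Corollary~\ref{cor:local}.

\medskip\noindent\textbf{Price of Factorization.} Our object of study is
\begin{equation}\label{eq:price}
\Price_{N,m}(H):=\sup\ \frac{\sup_{\pi\in\Pi}R(\pi)}{\sup_{\pi\in\Pi_\times}R(\pi)}.
\end{equation}
The outer supremum runs over all finite $N$-agent MDPs with effective horizon $H$, and all utilities with $m$ criteria and positive optimum. Deterministic policies belong to $\Pi_\times$, so the occupancy measures of $\Pi$ are the convex hull of those of $\Pi_\times$. Thus \eqref{eq:price} also measures how badly hidden convexity fails for product policies.

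\section{Elements of the Price of Factorization}\label{sec:elements}

This section introduces the exponent, the hard instance and the rounding procedure. All three are built on binary trees.

\subsection{Tunstall Trees}

Give each binary word $w$ the weight
\[
\mu(w)=(1-1/N)^{\#\{\text{zeros in }w\}}\,(1/N)^{\#\{\text{ones in }w\}}.
\]
A \emph{tree} $\cT$ is a finite, nonempty, prefix-closed set of words in which each word $w$ has both children $w0,w1$ or neither. The root alone is a tree. The weights of the leaves form a probability distribution, and the mean depth is
\[
L(\cT)=\sum_{w\text{ leaf}}\mu(w)\,|w|=\sum_{u\text{ internal}}\mu(u).
\]

\begin{defn}[Tunstall length]
$L_N(m)$ is the sum of the $m-1$ largest weights $\mu(w)$, $w\in\{0,1\}^*$.
\end{defn}

Write $\Ent$ for entropy in nats, and put $h_N=\Ent(1/N,1-1/N)$. The following facts are classical \cite{tunstall,jelinek}. A proof is included in Appendix~\ref{app:trees}.

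\begin{lemma}\label{lem:tunstall}
The leaf distribution of a tree $\cT$ has entropy $h_NL(\cT)$. The maximum of $L(\cT)$ over trees with at most $m$ leaves is $L_N(m)$, and a tree with exactly $m$ leaves attains it. Moreover,
\[
\frac{\ln (m/N)}{h_N}\le L_N(m)\le\frac{\ln m}{h_N},
\qquad
L_2(m)=k-1+\frac m{2^k}\quad\text{for }2^k\le m\le2^{k+1}.
\]
\end{lemma}

\subsection{The Coordination Tree}\label{sec:instance}

Fix a tree $\cT$ and $\beta\in(0,1]$. Let $\cS_1$ consist of the words of $\cT$ and one trap state. The other local state spaces are singletons, and every agent has actions $\{0,1\}$. The process starts at the root. The leaves and the trap are absorbing. At an internal word $u$:
\begin{itemize}[leftmargin=2em]
\item if all agents play the same bit $b$, the state moves to $ub$ with probability $\beta$, and otherwise stays at $u$;
\item if the agents disagree, the state moves to the trap.
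\end{itemize}
Each leaf $w$ has a criterion $V_w$, the discounted time spent at $w$. The benchmark $\pi^*\in\Pi$ has all agents play $1$ with probability $1/N$, and all play $0$ otherwise.

To see where the bias $1/N$ comes from, let each agent play $1$ with a small probability $p\gg 1/H+\beta$. The team then survives at $u$ for order $1/p$ steps. The flows to the two children are of order $\beta/p$ and $\beta p^{N-1}$. Their geometric mean with weights $(1-1/N,\,1/N)$ does not depend on $p$, so tuning $p$ cannot improve it.

\subsection{Rounding a Joint Policy}\label{sec:rounding}

For the upper bound we treat both discounting and disagreement as stopping the process.

\begin{defn}[$H$-system]
An \emph{$H$-system} has a finite state set $K$, disjoint nonempty finite sets $E(s)$ of \emph{moves} for $s\in K$, and transition probabilities $P(v|e)\ge0$ with $\sum_{v\in K}P(v|e)\le1-1/H$. A \emph{sub-policy} assigns probabilities $q(e)\ge0$ with $\sum_{e\in E(s)}q(e)\le1$. The process stops with whatever probability is missing. The sub-policy is \emph{admissible} if
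\[
\sum_{e\in E(s)}q(e)^{1/N}\le1\qquad\text{for every }s\in K.
\]
\end{defn}

Independent agents can implement an admissible sub-policy. Each of them draws a joint action $e$ with probability at least $q(e)^{1/N}$ and plays its own component. They all draw $e$ with probability at least $q(e)$.

We write $G^q(v,s)$ for the expected number of visits to $s$ starting from $v$, and $G^q(v,e)=G^q(v,s)q(e)$ for $e\in E(s)$. A subscript $Z\subseteq K$, as in $G_Z^q$, means that the process also stops on leaving $Z$. We put $E(Z)=\bigcup_{s\in Z}E(s)$. A \emph{source} is a vector $\xi\in\RR_+^K$, and it gives the occupancy $\lambda^q=\sum_v\xi(v)G^q(v,\cdot)$. The sub-policy to be rounded is called the \emph{reference} and need not be admissible. Symbols without a superscript, such as $G$ and $\lambda$, refer to it.

A \emph{request} is a pair $(e_j,D_j)$ of a move and a \emph{demand} $D_j>0$. We try to retain a fraction of $\lambda(e_j)$ proportional to $D_j$. The next definition gives the normalization that turns out to be correct.

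\begin{defn}[Combined demand]
For a nonempty finite family $J$ of requests, let
\[
\Phi_H(J)=\max_{\cT}\ H^{L(\cT)}\prod_{w\text{ leaf}}D_{j(w)}^{\mu(w)},
\]
where the maximum is over trees whose leaves carry distinct labels $j(w)\in J$. Not all labels need be used. This depends only on the demands, which we may also list as arguments. The family is \emph{balanced} if $\Phi_H(J)\ge H\max_jD_j$.
\end{defn}

Algorithm~1 outlines the rounding. Its basic step is to round a subset of the states first. The requests in that subset then fall into groups according to their entry state, and each group is passed upstream as a single request with the combined demand. Appendix~\ref{app:rounding} specifies every step.

\begin{framed}
\noindent\textbf{Algorithm 1: Recursive rounding (outline).}
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item Let $x$ be the state with the largest source mass. If there are at least two states, split them into $X\ni x$ and $Y$ by Lemma~\ref{lem:split}. The split comes with a number $\tau\ge1$, which measures how often the reference crosses between the two parts.
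\item If $\tau=1$, round $Y$, pass its groups to $X$, round $X$, and return.
\item If there is source mass outside $x$, discard it and go to step 1.
\item If the requests are balanced, give up the repeated crossings and proceed as in step 2, with a shorter horizon of order $H/\tau$. If there is only one state, give all moves equal probability.
\item Otherwise one request dominates. Serve it deterministically on a set $U$, and round $K\setminus U$. Serve the remaining requests by adding noise on $U$, one state at a time.
\end{enumerate}
\end{framed}

\section{Matching Lower and Upper Bounds}\label{sec:bounds}

We state the lemmas in the order of use and then combine them in Theorem~\ref{thm:main}. The first one gives the lower bound.

\begin{lemma}\label{lem:lower}
On the coordination tree, $V_w(\pi^*)>0$ for every leaf $w$, and every $\pi\in\Pi_\times$ satisfies
\[
\prod_{w\text{ leaf}}\left(\frac{V_w(\pi)}{V_w(\pi^*)}\right)^{\mu(w)}\le\Big(\frac1H+\gamma\beta\Big)^{L(\cT)}.
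\]
\end{lemma}

The proof is in Appendix~\ref{app:lower}. The upper bound is harder, because a general MDP has overlapping loops on many time scales. We begin by removing the dependence on the size of the MDP.

\begin{lemma}\label{lem:reduce}
Fix an MDP, $m$ criteria and $\pi^*\in\Pi$. Either some deterministic policy has the same criterion values as $\pi^*$, or the following holds. There is an $H$-system with at most $m$ states and $2m$ moves, together with a source, a reference and moves $e_1,\dots,e_m$, such that every admissible $q$ yields a policy $\pi\in\Pi_\times$ with
\[
\lambda^q(e_j)\ge\rho\,\lambda(e_j)\quad\Longrightarrow\quad V_j(\pi)\ge\frac{\rho}{2m}V_j(\pi^*)
\qquad\text{for all }j\text{ and all }\rho\in[0,1].
\]
\end{lemma}

The proof is in Appendix~\ref{app:reduce}. Next we record how demands combine. Part (iii) is the dichotomy behind steps 4 and 5 of Algorithm~1. The proof is in Appendix~\ref{app:trees}.

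\begin{lemma}\label{lem:phi}
The function $\Phi_H$ is nondecreasing in each demand, and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\Phi_H(D)=D$ and $\Phi_H(D,D')\ge\max\{D,\ HD^{1-1/N}(D')^{1/N}\}$.
\item If $J_1,\dots,J_r\subseteq J$ are disjoint and nonempty, then $\Phi_H(\Phi_H(J_1),\dots,\Phi_H(J_r))\le\Phi_H(J)$.
\item Let $j_*\in J$ have the largest demand $D_*$. If $J$ is balanced, then $\Phi_{H'}(J)\le(H'/H)\Phi_H(J)$ for $1\le H'\le H$. Otherwise $\Phi_H(J')<D_*$ for every nonempty $J'\subseteq J\setminus\{j_*\}$.
\end{enumerate}
\end{lemma}

From now on, all systems have at most $n$ moves, where $n\ge2$. They therefore have at most $n$ states. We write
\begin{equation}\label{eq:sim}
a\gtrsim b\quad\text{or}\quad b\lesssim a\qquad\text{if}\qquad a\ge(2^Nn)^{-cn}\,b\ \text{ for an absolute constant }c.
\end{equation}
The hidden factor never depends on $H$, the transition probabilities or the demands. The next three lemmas are proved in Appendix~\ref{app:operations}.

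\begin{lemma}[Adding noise at one state]\label{lem:noise}
In an $H$-system, let $q$ be admissible and play one move with probability one at state $u$. Let $\eta$ be the probability of reaching $u$ from $x$ under $q$. For every $y\in[1,H]$ there is an admissible $q'$, equal to $q$ outside $u$, such that
\[
G^{q'}(x,e)\ge\frac{G^q(x,e)}{N2^Ny}\quad\text{for all }e,
\qquad
G^{q'}(x,e)\ge\frac{\eta\,(y/H)^{N-1}}{N(2n)^N}\quad\text{for }e\in E(u).
\]
\end{lemma}

\begin{lemma}[Shortening the horizon]\label{lem:shorten}
Suppose $H'\ge2$ and $G(s,s)\le H'$ for every state $s$. Multiplying all transition probabilities by $1-1/H'$ gives an $H'$-system in which, for any source, the reference has occupancy at least $4^{-n}\lambda$.
\end{lemma}

\begin{lemma}[Splitting a system]\label{lem:split}
Consider an $H$-system with at least two states and a source with $\xi(x)=\max_v\xi(v)=1$. There are a partition of $K$ into nonempty sets $X\ni x$ and $Y$, and a number $\tau\ge1$, such that:
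\begin{enumerate}[label=(\roman*)]
\item $\lambda(s)\lesssim\tau\,G_X(x,s)$ for all $s\in X$;
\item if $\tau>1$, then $\lambda(s)\lesssim G(x,s)$ for all $s\in K$;
\item if $\tau>1$, then $\tau\,G_Z(s,s)\lesssim H$ for $Z\in\{X,Y\}$ and all $s\in Z$.
\end{enumerate}
\end{lemma}

By Lemma~\ref{lem:split}, giving up the crossings between $X$ and $Y$ costs a factor $\tau$ and shortens the horizon in both parts by the same factor. For balanced requests, Lemma~\ref{lem:phi}(iii) shows that the shorter horizon repays this cost. This is why nested loops are never worse than a tree. Induction on the number of states gives the rounding guarantee.

\begin{proposition}\label{prop:round}
There is an absolute constant $c_0$ such that the following holds with $\omega=(2^Nn)^{-c_0n}$. Take any $H\ge2$, any $H$-system with $k$ states and at most $n$ moves, any source and reference, and any finite family $J$ of requests. Then there are an admissible $q$ and a partition $(J_v)_{v\in K}$ of $J$, with empty parts allowed, such that
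\begin{equation}\label{eq:round}
\xi(v)\,G^q(v,e_j)\ \ge\ \omega^{2k-1}\,\frac{D_j}{\Phi_H(J_v)}\,\lambda(e_j)\qquad\text{for all }v\in K,\ j\in J_v.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:rounding}. We can now state the main result. For $t\in\RR^m$, define
\[
\delta(t)=\max_{\cT}\Big\{L(\cT)-\sum_{w\text{ leaf}}\mu(w)\,t_{j(w)}\Big\},
\]
where the maximum is over trees whose leaves carry distinct labels in $\{1,\dots,m\}$.

\begin{theorem}\label{thm:main}
For $N\ge2$ and $m\ge1$ there is a constant $C_{N,m}=(2^Nm)^{\cO(m^2)}$ such that, for every $H\ge2$,
\begin{equation}\label{eq:main}
H^{L_N(m)}\ \le\ \Price_{N,m}(H)\ \le\ C_{N,m}\,H^{L_N(m)}.
\end{equation}
More generally, the following hold for every $t\in\RR^m$.
\begin{enumerate}[label=(\roman*)]
\item If $\delta(t)\le0$, then for every MDP, every $m$ criteria and every $\pi^*\in\Pi$, some $\pi\in\Pi_\times$ satisfies
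\[
V_j(\pi)\ge C_{N,m}^{-1}\,H^{-t_j}\,V_j(\pi^*)\qquad\text{for all }j.
\]
\item If $\delta(t)>0$, there is a coordination tree on which every $\pi\in\Pi_\times$ has a criterion $j$ with $V_j(\pi^*)>0$ and
\[
V_j(\pi)\le2\,H^{-t_j-\delta(t)}\,V_j(\pi^*).
\]
\end{enumerate}
\end{theorem}

Thus the loss exponents that can always be guaranteed form exactly the polyhedron $\{t:\delta(t)\le0\}$. The proofs of the theorem and its corollaries are in Appendix~\ref{app:main}. The first corollary takes every coordinate of every local occupancy measure as a criterion.

\begin{corollary}[Arbitrary concave local utilities]\label{cor:local}
Let $d\ge2N+2$. Consider instances with $\sum_i|\cS_i||\cA_i|\le d$ in which each $F_i$ is concave and nonnegative on the set of nonnegative vectors of total mass $H$. The supremum of $\sup_\Pi R/\sup_{\Pi_\times}R$ over those with positive optimum lies between
\[
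H^{L_N(\lfloor(d-2N+2)/4\rfloor)}\qquad\text{and}\qquad C_{N,d}\,H^{L_N(d)}.
\]
Both exponents equal $(\ln d)/h_N+\cO_N(1)$.
\end{corollary}

The second concerns a prior obtained from demonstrations. We use the maximum-likelihood direction of the Kullback--Leibler divergence, which is the reverse of the direction in the example of \cite{dsac}.

\begin{corollary}[Matching a prior]\label{cor:prior}
Let $\bar\lambda$ be a distribution supported on $m$ local states of agent $i$. Let $\mathcal K(\pi)=\mathrm{KL}\big(\bar\lambda\,\|\,(1-\gamma)\lambda^\pi_{(i)}\big)$, with actions summed out. Then
\[
\inf_{\Pi_\times}\mathcal K\ \le\ \inf_\Pi\mathcal K+\frac{\Ent(\bar\lambda)}{h_N}\ln H+\ln C_{N,m}.
\]
If $\bar\lambda$ is the leaf distribution of a tree, the supremum over MDPs of the gap between the two infima is at least $\frac{\Ent(\bar\lambda)}{h_N}\ln H$.
\end{corollary}

\noindent\textbf{Scope.} The lower bound in \eqref{eq:main} holds already for utilities that are smooth near the set of occupancy measures, with smoothness constants that depend on the instance. It does not contradict the global-optimality corollary of \cite{dsac}, which compares policies within one class. It shows that optimality within any class of stationary product policies can leave the factor in \eqref{eq:main}. The two bounds match in $H$ for every fixed $N$ and $m$. We have not optimized $C_{N,m}$, and we do not claim that they match when $m$ grows with $H$ fixed.

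\section{Illustrative Instances}\label{sec:examples}

\noindent\textbf{Covering Goals with Two Agents.} Take $N=2$, the complete tree of depth $k\le H-1$, and $\beta=k/(H-1)$. By \eqref{eq:z} below, the benchmark spends a fraction $(k/(k+1))^k>1/3$ of its discounted time at the $2^k$ leaves, divided equally. By Lemma~\ref{lem:lower}, every product policy gives some leaf at most $((k+1)/H)^k$ times the benchmark's share. For $\gamma=0.99$ and $k=4$, this is a $32$-state MDP in which some goal always loses a factor of at least $160{,}000$.

\medskip\noindent\textbf{Larger Teams.} Table~\ref{tab:exponents} lists some exponents. Two criteria cost $\Theta_N(H)$ for every team size. For fixed $m$, the exponent tends to $m-1$ as $N\to\infty$. For fixed $N$, it is asymptotic to $(\ln m)/h_N$, and $1/h_N\sim N/\ln N$ for large teams.

\begin{table}[ht]
\centering
\begin{tabular}{lccccccc}
\toprule
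$m$ & 1 & 2 & 3 & 4 & 5 & 6 & 8\\
\midrule
$N=2$ & 0 & 1 & 1.50 & 2.00 & 2.25 & 2.50 & 3.00\\
$N=3$ & 0 & 1 & 1.67 & 2.11 & 2.44 & 2.74 & 3.19\\
$N=10$ & 0 & 1 & 1.90 & 2.71 & 3.44 & 4.10 & 5.22\\
\bottomrule
\end{tabular}
\caption{The exponent $L_N(m)$, rounded to two decimals.}\label{tab:exponents}
\end{table}

\noindent\textbf{The Role of Stationarity.} The dependence on $H$ comes from drawing afresh at every visit. Let $\sigma_j$ be a deterministic policy that maximizes $V_j$. Suppose each agent privately draws one uniform index $j$ at time zero, remembers it, and follows its component of $\sigma_j$. All agents draw a given $j$ with probability $m^{-N}$, so every criterion retains at least that fraction of its maximum, at any horizon. This is essentially the one-shot argument of \cite{basilico}. The resulting behavior lies outside $\Pi_\times$.

\section{Conclusions}

Under general utilities, restricting a team to stationary product policies costs a power of the horizon, and the worst-case exponent is the Tunstall length $L_N(m)$. Coordination trees attain this exponent, and recursive rounding shows that nothing is worse. Better optimization, more samples and more communication during training cannot remove the loss. Shared randomness at execution time removes it, and one remembered private draw removes its dependence on the horizon. We leave open the correct growth of $C_{N,m}$, and whether a decentralized model-free method can attain the guarantee of Theorem~\ref{thm:main}(i).

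\appendix
\section*{Appendix}

\section{Further Context}\label{app:context}

\noindent\textbf{General Utilities.} Work after \cite{dsac} includes scalable methods with safety constraints \cite{ying}, convex Markov games \cite{gemp}, and policy gradient methods that learn approximate Nash policies in potential games with general utilities \cite{barakat}. These results concern stationary points or equilibria among product policies. We compare the best product policy with the best joint policy.

\medskip\noindent\textbf{Constrained MARL.} The closest work on discounted MDPs is that of Chen, Zhou and Huang \cite{chen}. They identify the nonconvex constraint that factorization places on occupancy measures, and show that strong duality can fail. Theorem~\ref{thm:main} has a direct reading in that setting. If $m$ lower bounds on nonnegative returns are feasible for a joint policy, it gives the exact order in $H$ by which they may have to be relaxed for a product policy.

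\medskip\noindent\textbf{Correlation in Teams.} The ratio \eqref{eq:price} is modeled on the price of uncorrelation of Basilico et al.\ \cite{basilico}, which Celli and Gatti \cite{celli} extended to extensive-form games. Maximizing the minimum of $m$ criteria amounts to facing an adversary who secretly picks one of them. Bernstein et al.\ \cite{bernstein} show that correlation helps memoryless controllers under partial observability. Brice et al.\ \cite{brice} study teams without shared randomness that face opponents in games on graphs. Our instances are fully observed, and no opponent affects the dynamics.

\medskip\noindent\textbf{Borrowed Tools.} Lemma~\ref{lem:tunstall} is standard source coding \cite{tunstall,jelinek}. The bound on the number of randomizing states in Lemma~\ref{lem:reduce} is the usual basic-solution argument for constrained MDPs \cite{feinberg,altman}. The splitting in Lemma~\ref{lem:split} is inspired by the cycle hierarchy of Freidlin and Wentzell \cite{fw}. Serving a dominant request first is analogous to a heavy-path decomposition \cite{sleator}. We prove the statements that we need from these sources.

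\section{Proofs of Lemmas~\ref{lem:tunstall} and \ref{lem:phi}}\label{app:trees}

\begin{proof}[Proof of Lemma~\ref{lem:tunstall}]
Splitting a leaf $u$ adds $\mu(u)$ to $L(\cT)$ and $\mu(u)h_N$ to the leaf entropy. This proves the first claim.

A tree with at most $m$ leaves has at most $m-1$ internal words, so $L(\cT)\le L_N(m)$. A proper prefix of a word has strictly larger weight. Hence any choice of $m-1$ heaviest words is prefix-closed, and is the set of internal words of a tree with $m$ leaves. This tree attains $L_N(m)$.

Its leaf entropy is at most $\ln m$. For $m\ge2$, no leaf outweighs an internal word, and the lightest leaf has at least $1/N$ of its parent's weight. Since the lightest leaf has weight at most $1/m$, every leaf has weight at most $N/m$. The entropy is therefore at least $\ln(m/N)$, which is also true for $m=1$.

For $N=2$, the $2^k-1$ words of length less than $k$ contribute $k$ in total. Each of the remaining $m-2^k$ words contributes $2^{-k}$.
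\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
Monotonicity is immediate, and (i) follows from the trees with one and two leaves.

For (ii), take an optimal tree $\cT$ for the outer maximum. At each leaf $w$, attach an optimal tree $\cT_w$ for the family that labels $w$. The resulting tree has distinct labels in $J$. Its mean depth is $L(\cT)+\sum_w\mu(w)L(\cT_w)$, and leaf weights multiply. Its value is therefore the left side of (ii).

For (iii), suppose first that $J$ is balanced, and write $H'=H^a$ with $a\in[0,1]$. For a labeled tree put $M=\prod_wD_{j(w)}^{\mu(w)}$, so that $M\le D_*\le\Phi_H(J)/H$. Then
\[
(H')^{L(\cT)}M=\big(H^{L(\cT)}M\big)^aM^{1-a}\le\Phi_H(J)\,H^{a-1}=\frac{H'}H\,\Phi_H(J).
\]
Next, if $\Phi_H(J')\ge D_*$ for some nonempty $J'\subseteq J\setminus\{j_*\}$, then (ii) and (i) give $\Phi_H(J)\ge\Phi_H(D_*,\Phi_H(J'))\ge HD_*$. So $J$ is balanced.
\end{proof}

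\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\begin{proof}
Fix a stationary policy and an internal word $u$. Let $\alpha_b$ be the probability that all agents play $b$ at $u$. Summing over the time spent at $u$, the discounted probability of passing from $u$ to $ub$ is
\begin{equation}\label{eq:z}
z_b(u)=\frac{\gamma\beta\,\alpha_b}{1-\gamma(1-\beta)(\alpha_0+\alpha_1)}.
\end{equation}
The criterion $V_w$ equals $H$ times the product of these factors along the path to $w$. Put $\varepsilon=1-\gamma(1-\beta)=1/H+\gamma\beta$. For the benchmark, $z_b^*(u)=\gamma\beta\mu(b)/\varepsilon>0$.

Now let agent $i$ play $1$ independently with probability $p_i$. If exactly one agent plays $1$, the agents disagree. The arithmetic--geometric mean inequality therefore gives
\[
1-\alpha_0-\alpha_1\ \ge\ \sum_{i=1}^Np_i\prod_{l\ne i}(1-p_l)\ \ge\ N\alpha_0^{1-1/N}\alpha_1^{1/N}.
\]
The denominator in \eqref{eq:z} is positive and at least $1-\alpha_0-\alpha_1$. Since $\mu(0),\mu(1)\ge1/N$,
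\[
\prod_{b\in\{0,1\}}\left(\frac{z_b(u)}{z_b^*(u)}\right)^{\mu(b)}\le\frac{\varepsilon}{N\,\mu(0)^{\mu(0)}\mu(1)^{\mu(1)}}\le\varepsilon.
\]
Raise this inequality to the power $\mu(u)$ and multiply over the internal words. The leaves that extend $ub$ have total weight $\mu(u)\mu(b)$, so the left side becomes the product in the lemma. The right side becomes $\varepsilon^{L(\cT)}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

\begin{proof}
The occupancy measures with the same criterion values as $\pi^*$ form a nonempty polytope. It is defined by nonnegativity, one flow equation for each state, and $m$ further equations. Take a vertex, and let $\bar\pi$ be a stationary policy that realizes it. Let $\cS_+$ be the set of states with positive occupancy, and call a state-action pair \emph{used} if its occupancy is positive.

The constraint columns of the used pairs are linearly independent. They vanish in the flow equations of states outside $\cS_+$, because a used pair leads only to $\cS_+$. So there are at most $|\cS_+|+m$ used pairs. Let $K$ be the set of states with at least two used actions. Then $|K|\le m$, and at most $|K|+m\le2m$ used pairs belong to states in $K$. We may take $\bar\pi$ deterministic outside $K$. If $K$ is empty, the first alternative holds.

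Otherwise, let the moves be the used pairs at states in $K$, and let the reference be $\bar\pi$. Keep the deterministic actions outside $K$. Define
\[
\xi(v)=\EE\big[\gamma^{T_0}\mathbf 1\{T_0<\infty,\ s^{T_0}=v\}\big],\qquad
P(v|e)=\EE\big[\gamma^{T_1}\mathbf 1\{T_1<\infty,\ s^{T_1}=v\}\,\big|\,(s^0,a^0)=e\big],
\]
where $T_l$ is the first time $t\ge l$ with $s^t\in K$. Since $T_1\ge1$, this is an $H$-system.

Given a sub-policy $q$, run the MDP with $q$ on $K$, stopping with the missing probability. Cutting trajectories at their visits to $K$ shows that criterion $j$ collects
\begin{equation}\label{eq:collect}
c_j+\sum_e\lambda^q(e)\,\bar r_j(e).
\end{equation}
Here $c_j\ge0$ is the expected discounted reward before time $T_0$, and $\bar r_j(e)\ge0$ is the expected discounted reward before time $T_1$ when starting with $e$. For the reference, \eqref{eq:collect} equals $V_j(\pi^*)$. Choose $e_j$ to maximize $\lambda(e)\bar r_j(e)$. If $\lambda^q(e_j)\ge\rho\lambda(e_j)$ with $\rho\le1$, then \eqref{eq:collect} is at least $\rho V_j(\pi^*)/(2m)$.

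Finally, let $q$ be admissible. At each $s\in K$, choose a distribution $p\ge q^{1/N}$ on the used joint actions, and let $\pi^{(i)}(\cdot|s)$ be its $i$th marginal. Outside $K$, keep the deterministic actions. This is a product policy, and it plays each move $e$ with probability at least $p(e)^N\ge q(e)$. Every finite trajectory of the stopped process is therefore at least as likely under $\pi$. Rewards are nonnegative, so $V_j(\pi)$ is at least \eqref{eq:collect}.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:noise}, \ref{lem:shorten} and \ref{lem:split}}\label{app:operations}

We use two standard identities for transient chains. They hold for every sub-policy, and we omit the superscript. Let $\hit(v,s)$ be the probability of visiting $s$ from $v$, counting time zero. It does not depend on the behavior at $s$. The first identity is
\begin{equation}\label{eq:hit}
G(v,s)=\hit(v,s)\,G(s,s),\qquad \frac1{G(s,s)}=\mathbb P_s(\text{no return to }s)\ge\frac1H.
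\end{equation}
The second follows by restricting the flow equations to a set $Z\subseteq K$. For $s,v\in Z$,
\begin{equation}\label{eq:restrict}
\lambda(s)=\sum_{v\in Z}\xi_Z(v)\,G_Z(v,s),
\qquad
\xi_Z(v):=\xi(v)+\sum_{e\in E(K\setminus Z)}\lambda(e)P(v|e).
\end{equation}
Write $\inflow(Z)=\sum_{v\in Z}\xi_Z(v)$. Then $\lambda(s)\le\inflow(Z)G_Z(s,s)$ for $s\in Z$. Summing the flow equations over $Z$ shows that the total flow from $Z$ to $K\setminus Z$ is at most $\inflow(Z)$.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $e_0$ be the move played at $u$. Put $g=G^q(u,u)\in[1,H]$ and $p=\min\{1,y/g\}$. Then $p\ge1/g$ and $p\ge y/H$. Set
\[
q'(e_0)=(1-p/2)^N,\qquad q'(e)=\Big(\frac p{2n}\Big)^N\quad\text{for the other }e\in E(u).
\]
This is admissible. The probability of returning to $u$ under $q'$ is at least $q'(e_0)(1-1/g)$. Hence $g'=G^{q'}(u,u)$ satisfies
\[
1/g'\le Np/2+1/g\le Np.
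\]
By \eqref{eq:hit}, $G^{q'}(x,e)=\eta g'q'(e)$ for $e\in E(u)$. Every such move, including $e_0$, has $q'(e)\ge(p/(2n))^N$. This gives the second inequality.

For $e_0$ we also have
\[
G^{q'}(x,e_0)\ge\frac{\eta}{N2^Np}\ge\frac{\eta g}{N2^Ny}=\frac{G^q(x,e_0)}{N2^Ny}.
\]
The other moves at $u$ are unused by $q$, so the first inequality holds on $E(u)$. Identity \eqref{eq:restrict} with $Z=K\setminus\{u\}$ extends it to all moves.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shorten}]
Scale the transitions out of one state $u$ at a time. Expected numbers of visits only decrease, so the current value $g$ of $G(u,u)$ is at most $H'$. By \eqref{eq:hit}, its new value satisfies $1/g'\le1/g+1/H'\le2/g$. The occupancy of $u$ therefore falls by a factor of at most $2$, and each flow out of $u$ by a factor of at most $4$. By \eqref{eq:restrict} with $Z=K\setminus\{u\}$, all other occupancies fall by a factor of at most $4$. There are at most $n$ steps.
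\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
For distinct states $u,v$, let $\varphi(u,v)=\sum_{e\in E(u)}\lambda(e)P(v|e)$ be the flow on the edge $(u,v)$. Define
\[
\tau_0=\min_{x\in Q\subsetneq K}\ \max_{u\in Q,\,v\notin Q}\varphi(u,v),\qquad \tau=\max\{1,\tau_0\}.
\]
Let $X$ be the set of states reachable from $x$ along edges of flow greater than $\tau$. It is contained in any minimizing set $Q$, so $Y=K\setminus X$ is nonempty. Edges from $X$ to $Y$ have flow at most $\tau$. Hence
\[
\inflow(K)\le n,\qquad \inflow(Y)\le n+n^2\tau,\qquad \inflow(X)\le n+\inflow(Y),
\]
and all three are at most $3n^2\tau$. Call an edge \emph{heavy} if its flow is at least $\tau/n^2$.

\smallskip\noindent\emph{Claim. Let $Z\in\{X,Y,K\}$. If a path of heavy edges inside $Z$ leads from $v$ to $s$, then $G_Z(v,s)\gtrsim G_Z(s,s)$.}

Take a heavy edge $(a,b)$ inside $Z$. Start the process at $a$ and stop it on leaving $Z$. Let $z$ be the expected number of traversals of $(a,b)$. Since $\lambda(a)\le\inflow(Z)G_Z(a,a)$,
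\[
z=G_Z(a,a)\,\frac{\varphi(a,b)}{\lambda(a)}\ge\frac{\varphi(a,b)}{\inflow(Z)}\ge\frac1{3n^4}.
\]
After one traversal, the expected number of further traversals is at most $z$. So the probability of at least one traversal is at least $z/(1+z)\ge1/(4n^4)$. The strong Markov property along a simple path gives $\hit_Z(v,s)\ge(4n^4)^{-n}$. The claim follows from \eqref{eq:hit}.

\smallskip
For (i), each $s\in X$ is reachable from $x$ by heavy edges inside $X$. Thus
\[
\lambda(s)\le\inflow(X)G_X(s,s)\lesssim\tau G_X(x,s).
\]

Now suppose $\tau>1$, so that $\tau=\tau_0$. By the definition of $\tau_0$, every state is reachable from $x$ along edges of flow at least $\tau$. Hence $\lambda(s)\le nG(s,s)\lesssim G(x,s)$, which is (ii).

For (iii), note first that every nonempty $Q\subsetneq K$ has $\inflow(Q)\ge\tau$. If $x\notin Q$, an edge of flow at least $\tau$ enters $Q$. If $x\in Q$, such an edge leaves $Q$, and outflow is at most inflow.

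Fix $Z\in\{X,Y\}$ and $s\in Z$. Let $Q$ be the set of states from which $s$ is reachable by heavy edges inside $Z$, including $s$ itself. There are at most $n^2/4$ edges from $Z\setminus Q$ to $Q$, and none is heavy. Therefore $\sum_{v\in Q}\xi_Z(v)\ge\inflow(Q)-\tau/4\ge3\tau/4$. By \eqref{eq:restrict} and the claim,
\[
nH\ge\lambda(s)\ge\sum_{v\in Q}\xi_Z(v)G_Z(v,s)\gtrsim\tau\,G_Z(s,s).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:round}}\label{app:rounding}

\begin{proof}
We use induction on $k$, simultaneously for all $H\ge2$. We prove \eqref{eq:round} with ``$\ge\omega^{2k-1}$'' replaced by ``$\gtrsim\omega^{2k-2}$''. The argument uses a bounded number of comparisons \eqref{eq:sim}, whose constants do not depend on $c_0$. A sufficiently large $c_0$ then closes the induction. For $k=1$, the induction hypothesis is never invoked.

Requests with $\lambda(e_j)=0$ can be set aside and added to any part at the end. By Lemma~\ref{lem:phi}(ii), enlarging a part only weakens \eqref{eq:round}. So assume that $J$ is nonempty and that all $\lambda(e_j)$ are positive. Rescale the source so that $\xi(x)=\max_v\xi(v)=1$. Write $\mathbf 1_x$ for the unit source at $x$. For that source, the proposition says that
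\[
G^q(x,e_j)\ge\omega^{2k-1}\frac{D_j}{\Phi_H(J)}\,G(x,e_j)\qquad\text{for all }j\in J.
\]

\medskip\noindent\textbf{1. Passing requests upstream.}
This construction is shared by the cases below. Let $K$ be partitioned into nonempty sets $X\ni x$ and $Y$, and let $H'\in[2,H]$ satisfy $G_Y(s,s)\le H'$ for all $s\in Y$. The choice $H'=H$ is always allowed.

By \eqref{eq:restrict}, the subsystem on $Y$ with source $\xi_Y$ has reference occupancy $\lambda$. Apply Lemma~\ref{lem:shorten} to it. Then apply the induction hypothesis, with horizon $H'$, to the requests whose moves lie in $E(Y)$. Restoring the original transition probabilities can only increase occupancies. We obtain an admissible $q_Y$ and groups $(J_v)_{v\in Y}$ with
\begin{equation}\label{eq:Y}
\xi_Y(v)\,G_Y^{q_Y}(v,e_j)\gtrsim\omega^{2|Y|-1}\frac{D_j}{\Phi_{H'}(J_v)}\,\lambda(e_j),\qquad j\in J_v.
\end{equation}

For each nonempty group, $\xi_Y(v)$ is positive and is a sum of at most $n+1$ terms in \eqref{eq:restrict}. Pick a largest term.
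\begin{itemize}[leftmargin=2em]
\item If it is $\xi(v)$, call the group \emph{settled}. Then \eqref{eq:Y} holds with $\xi(v)$ in place of $\xi_Y(v)$. This cannot happen when $\xi=\mathbf 1_x$.
\item Otherwise it is $\lambda(b_v)P(v|b_v)$ for a move $b_v\in E(X)$. Replace the group by the single request $(b_v,\Phi_{H'}(J_v))$.
\end{itemize}
Let $\tilde J$ consist of these new requests and the original requests with moves in $E(X)$. Let $J_x$ be the set of all original requests that are not in settled groups. If $J_x$ is nonempty, Lemma~\ref{lem:phi}(ii) gives
\begin{equation}\label{eq:compose}
\Phi_{H'}(\tilde J)\le\Phi_{H'}(J_x).
\end{equation}

Suppose that we find an admissible $q_X$ on $X$ and a number $\kappa$ with
\begin{equation}\label{eq:need}
G_X^{q_X}(x,e)\ge\kappa D\,\lambda(e)\qquad\text{for all }(e,D)\in\tilde J.
\end{equation}
We claim that $q=(q_X,q_Y)$ then satisfies
\begin{equation}\label{eq:get}
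G^q(x,e_j)\gtrsim\omega^{2|Y|-1}\kappa D_j\,\lambda(e_j)\qquad\text{for all }j\in J_x.
\end{equation}
This is immediate when $e_j\in E(X)$. For $j$ in a replaced group $J_v$, count only the trajectories that stay in $X$, enter $Y$ at $v$ by the move $b_v$, and then stay in $Y$. This gives
\[
G^q(x,e_j)\ge G_X^{q_X}(x,b_v)\,P(v|b_v)\,G_Y^{q_Y}(v,e_j)\ge\frac{\kappa\,\Phi_{H'}(J_v)}{n+1}\,\xi_Y(v)\,G_Y^{q_Y}(v,e_j),
\]
and \eqref{eq:Y} yields \eqref{eq:get}.

\medskip\noindent\textbf{2. The case $k\ge2$ and $\tau=1$, for any source.}
Take $X,Y,\tau$ from Lemma~\ref{lem:split}, and suppose $\tau=1$. Apply Part 1 with $H'=H$. The settled groups keep their states $v$ and satisfy the required bound, whatever is done on $X$. If $J_x$ is empty, take $q_X=0$.

Otherwise, apply the induction hypothesis to $X$, with source $\mathbf 1_x$ and requests $\tilde J$. By Lemma~\ref{lem:split}(i), $G_X(x,e)\gtrsim\lambda(e)$ on $E(X)$. Together with \eqref{eq:compose}, this gives \eqref{eq:need} with $\kappa\gtrsim\omega^{2|X|-1}/\Phi_H(J_x)$. Since $|X|+|Y|=k$, inequality \eqref{eq:get} is the required bound for the part $J_x$.

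\medskip\noindent\textbf{3. The case $\xi=\mathbf 1_x$ and $J$ balanced.}
If $k=1$, take $q(e)=n^{-N}$ for all moves. Then $G^q(x,e_j)\ge n^{-N}\gtrsim1$. This suffices, because $\lambda(e_j)\le H$ and $D_j/\Phi_H(J)\le1/H$.

If $k\ge2$, take $X,Y,\tau$ from Lemma~\ref{lem:split}. By Part 2, we may assume $\tau>1$. Put
\[
H'=\max\Big\{2,\ \max_{s\in X}G_X(s,s),\ \max_{s\in Y}G_Y(s,s)\Big\}\le H.
\]
Lemma~\ref{lem:split}(iii) and $G_Z(s,s)\ge1$ give $\tau H'\lesssim H$. Apply Part 1 with this $H'$. No group is settled, so $J_x=J$.

Apply Lemma~\ref{lem:shorten} and the induction hypothesis to $X$, with horizon $H'$, source $\mathbf 1_x$ and requests $\tilde J$. By Lemma~\ref{lem:split}(i) and \eqref{eq:compose}, we obtain \eqref{eq:need} with
\[
\kappa\ \gtrsim\ \frac{\omega^{2|X|-1}}{\tau\,\Phi_{H'}(J)}\ \ge\ \frac H{\tau H'}\cdot\frac{\omega^{2|X|-1}}{\Phi_H(J)}\ \gtrsim\ \frac{\omega^{2|X|-1}}{\Phi_H(J)}.
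\]
The middle step is Lemma~\ref{lem:phi}(iii). Again \eqref{eq:get} is the required bound.

\medskip\noindent\textbf{4. The case $\xi=\mathbf 1_x$ and $J$ not balanced.}
Let $(e_*,D_*)$ be a request of largest demand. We call it the dominant request.

\smallskip\noindent\emph{A deterministic policy for the dominant request.}
Choose a set $U\ni x$ and a deterministic policy $\sigma$ to maximize $2^{-|U|}G_U^\sigma(x,e_*)$. This quantity is zero by convention if $e_*\notin E(U)$.

Let $W$ be the optimal value function for the reward $\mathbf 1\{e=e_*\}$ in the whole system. A deterministic policy attains it. The Bellman inequality, applied along the reference process, gives $W(x)\ge\lambda(e_*)$ and $W(x)\ge\hit(x,s)W(s)$ for every $s$. Comparing $(U,\sigma)$ with $K$ and an optimal policy gives
\begin{equation}\label{eq:dominant}
G_U^\sigma(x,e_*)\ge2^{-k}W(x)\ge2^{-k}\lambda(e_*)>0.
\end{equation}
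In particular, $e_*\in E(U)$.

For $s\in U\setminus\{x\}$, maximality gives $G^\sigma_{U\setminus\{s\}}(x,e_*)\le\frac12G_U^\sigma(x,e_*)$. So trajectories that visit $s$ account for at least half of $G_U^\sigma(x,e_*)$. Hence
\[
\hit_U^\sigma(x,s)\,W(s)\ \ge\ \hit_U^\sigma(x,s)\,G_U^\sigma(s,e_*)\ \ge\ 2^{-k-1}W(x)\ \ge\ 2^{-k-1}\hit(x,s)\,W(s).
\]
This forces $W(s)>0$. Dividing by $W(s)$ and using \eqref{eq:hit}, we get
\begin{equation}\label{eq:reach}
\hit_U^\sigma(x,s)\ge2^{-k-1}\lambda(s)/H\qquad\text{for all }s\in U.
\end{equation}
The case $s=x$ is trivial.

\smallskip\noindent\emph{The other requests.}
If $U\ne K$, apply Part 1 with $X=U$ and $H'=H$. If $U=K$, put $\tilde J=J$. The family $\tilde J$ contains the dominant request. By Lemma~\ref{lem:phi}(iii), all its other demands are at most $D_*$.

Let $u_1,\dots,u_r$ be the distinct states of $U$ at which these other requests lie, where possibly $r=0$. Let $D(u_i)$ be the largest of their demands at $u_i$. Order the states greedily: under $\sigma$ on $U$, started at $x$, the state $u_i$ is the member of $\{u_i,\dots,u_r\}$ most likely to be visited first. Let $\eta_i$ be the probability of reaching $u_i$ before any of $u_{i+1},\dots,u_r$. The set $\{u_i,\dots,u_r\}$ is reached with probability at least $\hit_U^\sigma(x,u_i)$, so \eqref{eq:reach} gives
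\begin{equation}\label{eq:first}
\eta_i\ge\hit_U^\sigma(x,u_i)/n\gtrsim\lambda(u_i)/H.
\end{equation}

\smallskip\noindent\emph{Adding noise.}
Put $q_{r+1}=\sigma$ and $\Delta_{r+1}=D_*$. For $i=r,\dots,1$, define
\[
y_i=\max\Big\{1,\ H\big(D(u_i)/\Delta_{i+1}\big)^{1/N}\Big\},\qquad \Delta_i=y_i\Delta_{i+1}.
\]
Since $D(u_i)\le D_*\le\Delta_{i+1}$, we have $y_i\in[1,H]$. Obtain $q_i$ from $q_{i+1}$ by Lemma~\ref{lem:noise}, applied in the subsystem on $U$ at the state $u_i$ with $y=y_i$.

The sub-policy $q_{i+1}$ agrees with $\sigma$ outside $\{u_{i+1},\dots,u_r\}$. It is therefore deterministic at $u_i$, and it reaches $u_i$ with probability at least $\eta_i$. By \eqref{eq:first} and the definition of $y_i$, every $e\in E(u_i)$ satisfies
\[
G_U^{q_i}(x,e)\ \gtrsim\ \frac{y_i^{N-1}}{H^N}\,\lambda(u_i)\ \ge\ \frac{D(u_i)}{\Delta_i}\,\lambda(e).
\]
The remaining steps $i-1,\dots,1$ retain at least a fraction $(N2^N)^{-n}\Delta_i/\Delta_1$ of this occupancy. In the same way, \eqref{eq:dominant} gives $G_U^{q_1}(x,e_*)\gtrsim(D_*/\Delta_1)\lambda(e_*)$. So $q_1$ satisfies \eqref{eq:need} on $U$ with $\kappa\gtrsim1/\Delta_1$.

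By Lemma~\ref{lem:phi}(i),
\[
\Delta_i=\max\big\{\Delta_{i+1},\ H\Delta_{i+1}^{1-1/N}D(u_i)^{1/N}\big\}\le\Phi_H\big(\Delta_{i+1},D(u_i)\big).
\]
The demands $D_*,D(u_1),\dots,D(u_r)$ belong to distinct members of $\tilde J$. Monotonicity and repeated use of Lemma~\ref{lem:phi}(ii) give $\Delta_1\le\Phi_H(\tilde J)\le\Phi_H(J)$. If $U=K$, this is the required bound. Otherwise the bound follows from \eqref{eq:get}, because $|K\setminus U|\le k-1$.

\medskip\noindent\textbf{5. General sources.}
Parts 3 and 4 cover $\xi=\mathbf 1_x$, which includes the case $k=1$. For any other source, apply Lemma~\ref{lem:split}. If $\tau=1$, Part 2 applies. If $\tau>1$, then $\lambda(e)\lesssim G(x,e)$ for all moves, by Lemma~\ref{lem:split}(ii). The sub-policy already constructed for the source $\mathbf 1_x$ then works, with $J_x=J$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

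\begin{proof}
\emph{Part (i).} Put $D_j=H^{-t_j}$. Then $\Phi_H(D_1,\dots,D_m)=H^{\delta(t)}\le1$, and in particular every $D_j\le1$. Apply Lemma~\ref{lem:reduce}. In its first alternative there is nothing to prove. In the second, apply Proposition~\ref{prop:round} with $n=2m$ to the requests $(e_j,D_j)$. For $j\in J_v$ we have $\Phi_H(J_v)\le1$, so
\[
\lambda^q(e_j)\ge\xi(v)G^q(v,e_j)\ge\omega^{2m}H^{-t_j}\lambda(e_j).
\]
Lemma~\ref{lem:reduce} gives (i) with $C_{N,m}=2m\,\omega^{-2m}=(2^Nm)^{\cO(m^2)}$.

\smallskip\noindent\emph{Part (ii).} Take a labeled tree $\cT$ that attains $\delta(t)$. On its coordination tree, put $V_{j(w)}=V_w$, and let the criteria with unused labels be zero. Choose $\beta$ so small that $(1/H+\gamma\beta)^{L(\cT)}\le2H^{-L(\cT)}$. By Lemma~\ref{lem:lower}, the $\mu$-weighted geometric mean of the numbers $H^{t_{j(w)}}V_w(\pi)/V_w(\pi^*)$ is at most $2H^{-\delta(t)}$. So is the smallest of them.

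\smallskip\noindent\emph{The upper bound in \eqref{eq:main}.} Take $t_j=L_N(m)$ for all $j$. Then $\delta(t)=0$ by Lemma~\ref{lem:tunstall}. Put $\rho=C_{N,m}^{-1}H^{-L_N(m)}$. For each $\pi^*\in\Pi$, part (i) gives $\pi\in\Pi_\times$ with $V(\pi)\ge\rho V(\pi^*)$ coordinatewise. Monotonicity, concavity and $f(0)\ge0$ give
\[
f(V(\pi))\ge f(\rho V(\pi^*))\ge\rho f(V(\pi^*)).
\]

\smallskip\noindent\emph{The lower bound in \eqref{eq:main}.} Take a tree with $m$ leaves and mean depth $L_N(m)$. On its coordination tree, let $F_1=\prod_wV_w^{\mu(w)}$, and let $F_i=0$ for $i>1$. A weighted geometric mean is nonnegative, nondecreasing and concave. By Lemma~\ref{lem:lower}, the ratio in \eqref{eq:price} is at least $(1/H+\gamma\beta)^{-L_N(m)}$. Let $\beta\to0$.

To obtain smooth utilities, replace $F_1$ by $\prod_w(V_w+\zeta)^{\mu(w)}$ with $\zeta>0$. This function is concave and infinitely differentiable near the set of occupancy measures. It converges to $F_1$ uniformly on that set as $\zeta\to0$, so the same lower bound follows.
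\end{proof}

\subsection{Proof of Corollary~\ref{cor:local}}

\begin{proof}
Use the coordinates of the local occupancy measures as criteria, adding zero criteria to reach $d$. Let $\rho=C_{N,d}^{-1}H^{-L_N(d)}<1$. For each $\pi^*\in\Pi$, Theorem~\ref{thm:main}(i) gives $\pi\in\Pi_\times$ with $\lambda^\pi_{(i)}\ge\rho\lambda^{\pi^*}_{(i)}$ for all $i$. Hence $\lambda^\pi_{(i)}=\rho\lambda^{\pi^*}_{(i)}+(1-\rho)\nu_i$, where $\nu_i\ge0$ has mass $H$. Concavity and nonnegativity give $F_i(\lambda^\pi_{(i)})\ge\rho F_i(\lambda^{\pi^*}_{(i)})$.

A coordination tree with $m$ leaves has $\sum_i|\cS_i||\cA_i|=4m+2(N-1)$, which gives the lower bound. The estimate of the exponents follows from Lemma~\ref{lem:tunstall}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:prior}}

\begin{proof}
Let $V_j$ be the occupancy of the $j$th state in the support of $\bar\lambda$. Whenever $\mathcal K(\pi^*)$ is finite,
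\[
\mathcal K(\pi)-\mathcal K(\pi^*)=\sum_j\bar\lambda_j\ln\frac{V_j(\pi^*)}{V_j(\pi)}.
\]
Put $t_j=\ln(1/\bar\lambda_j)/h_N$. The labels of a tree are distinct, so $\sum_w\bar\lambda_{j(w)}\le1$. Gibbs' inequality and Lemma~\ref{lem:tunstall} give
\[
\sum_w\mu(w)\,t_{j(w)}\ge\frac1{h_N}\sum_w\mu(w)\ln\frac1{\mu(w)}=L(\cT).
\]
Thus $\delta(t)\le0$, and Theorem~\ref{thm:main}(i) gives the upper bound.

If $\bar\lambda$ is the leaf distribution of $\cT$, use the coordination tree of $\cT$, with agent $i$ in the role of agent $1$. By Lemma~\ref{lem:lower}, the gap is at least $-L(\cT)\ln(1/H+\gamma\beta)$. Let $\beta\to0$ and use $L(\cT)=\Ent(\bar\lambda)/h_N$.
\end{proof}

\end{document}
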